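# THE EXACT RANK REGION OF A SEPARABLE SEMIDEFINITE PROGRAM SUBCLASS, WITH APPLICATIONS TO TRANSMIT BEAMFORMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies complex separable semidefinite programs (SDPs) with $m$ blocks whose ranks matter and one auxiliary block. Li and Ma bounded each of these $m$ ranks, independently of the number of constraints, under matrix inequalities on the data and a duality assumption. We determine exactly which rank vectors can be forced in their class, given the problem dimensions, their individual bounds, and a pattern recording which blocks each constraint treats alike. The answer is an explicit system of inequalities that couples the ranks. Every instance that attains its optimum has an optimal solution obeying the system, with no duality assumption. Conversely, every integer vector obeying it is the rank vector of the unique optimal solution of some instance. As an application, we find the exact worst-case ranks for simultaneous wireless information and power transfer (SWIPT) with channel covariance information. With $n\ge2$ antennas, two users never need more than $n+1$ information beams in total, and three never need more than $\lfloor 3n/2\rfloor+1$.

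***Index Terms*—** Separable semidefinite program, rank reduction, subspace arrangement, SWIPT, physical-layer security

## 1. INTRODUCTION

Semidefinite relaxation turns many beamforming designs into separable SDPs, with one block for each message [1]. The rank of a block is the number of beams that its message uses, so one wants optimal solutions of low rank.

The classical guarantee counts constraints. Extending the Shapiro–Barvinok–Pataki bound [2], Huang and Palomar [3] showed that, for a complex separable SDP, the sum of the squared ranks can be made at most the number of constraints. Such counts also underlie recent exactness results for separable quadratic programs [4]. They lose their force when constraints are numerous.

Li and Ma [5] found a bound that avoids the count. Let $\mathbb H^n$ be the real vector space of $n\times n$ complex Hermitian matrices, and write $[m]=\{1,\dots,m\}$. With all data matrices in $\mathbb H^n$, their problem is

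$$
\begin{aligned}
\min_{X_1,\dots,X_{m+1}\succeq0}\quad&\sum_{j=1}^{m+1}\operatorname{Tr}(C_jX_j)\\
\text{s.t.}\quad&\operatorname{Tr}(A_{ii}X_i)\ge\sum_{j\ne i}\operatorname{Tr}(A_{ij}X_j)+b_i,\quad i\in[m],\\
&\sum_{j=1}^{m+1}\operatorname{Tr}(F_{ij}X_j)\le d_i,\quad i\in[p].
\end{aligned}\tag{1}
$$

The block $X_{m+1}$ models an energy or noise signal, and its rank is unrestricted. They assume that, for every $i\in[m]$,

i) $C_i\succeq C_{m+1}$;

ii) $A_{ji}\succeq A_{j,m+1}$ for $j\in[m]\setminus\{i\}$;

iii) $F_{ji}\succeq F_{j,m+1}$ for $j\in[p]$;

iv) $A_{ii}+A_{i,m+1}$ is positive semidefinite of rank $r_i$.

They then consider a second SDP, which minimizes $\sum_{i\le m}\operatorname{Tr}X_i$ over the optimal set of (1). If this SDP and its dual have optimal solutions and no duality gap, each of its optimal solutions has $\operatorname{rank}X_i\le r_i$ for $i\in[m]$.

For rank-one channels, the same conclusion is often reached by moving part of each $X_i$ into the auxiliary block [6, 7]. Attiah and Yu [8] also bound the number of auxiliary beams for such channels. These bounds do not say which combinations of ranks are unavoidable when the $r_i$ exceed one, as happens with channel covariance information.

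We answer that question. In brief: *the individual bounds of [5], the count of [3], and three further families of inequalities describe exactly the rank vectors that can be forced in this class.* The upper bounds need only that the optimum is attained, and they extend to data violating i)–iv).

Besides the rank reduction and transfer arguments of [2, 3, 6, 7], the proof draws on three earlier ideas.

- Linear relations among Hermitian matrices with prescribed ranges are the standard test for extremality of quantum measurements, where they yield necessary rank conditions [9, 10].
- Lemma 1 is a Hermitian analogue of the theorem of Carlini, Catalisano and Geramita on quadrics containing generic subspaces [11, Theorem 4.3]. Its proof uses an incidence count in the manner of [11] and of Schofield [12].
- Lemma 2 extends a case of Lovász's generic hyperplane theorem [13].

Both lemmas are proved in full below.

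## 2. MAIN RESULT

We first put the objective and the constraints on the same footing. Index them by *rows* $\ell=0,\dots,m+p$, and set

$$M_{0j}=C_j,\qquad M_{ii}=-A_{ii},\qquad M_{ij}=A_{ij}\ \ (i\in[m],\,j\ne i),\qquad M_{m+i,j}=F_{ij}.$$

With $f_\ell(X)=\sum_{j}\operatorname{Tr}(M_{\ell j}X_j)$, $\beta_i=-b_i$ and $\beta_{m+i}=d_i$, problem (1) reads

$$\min_{X_1,\dots,X_{m+1}\succeq0} f_0(X)\quad\text{s.t.}\quad f_\ell(X)\le\beta_\ell,\quad \ell=1,\dots,m+p. \tag{2}$$

Let $n_+$ count positive eigenvalues. For $i\in[m]$, define

$$D_{\ell i}=M_{\ell,m+1}-M_{\ell i},\qquad \rho_i=\max_{\lambda\ge0}\ n_+\Big(\sum_{\ell=0}^{m+p}\lambda_\ell D_{\ell i}\Big).$$

Conditions i)–iii) say that $D_{\ell i}\preceq0$ for $\ell\ne i$. They therefore give $\rho_i=n_+(A_{ii}+A_{i,m+1})$, and adding iv) gives $\rho_i=r_i$.

A *pattern* is a family $J=(J_0,\dots,J_{m+p})$ of subsets of $[m]$ such that $i\in J_i$ for all $i\in[m]$. An instance *has pattern* $J$ if, for each row $\ell$, the matrices $M_{\ell i}$ with $i\in[m]\setminus J_\ell$ are all equal. For example, a constraint on the total covariance $\sum_jX_j$ can be given $J_\ell=\emptyset$. Every instance has the trivial pattern $J_\ell=[m]$. For nonempty $I\subseteq[m]$, put

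$$q(I)=\#\{\ell: J_\ell\cap I\ne\emptyset\}.$$

Rows with $J_\ell=\emptyset$ do not affect $q$, however many there are.

For an integer vector $k=(k_1,\dots,k_m)$, write $a_{ij}=(k_i+k_j-n)_+$, where $x_+=\max\{x,0\}$. Let $\mathcal R(r)$ be the set of integer vectors $k$ satisfying

$$0\le k_i\le r_i\qquad\text{for all } i, \tag{3a}$$

$$\sum_{i=1}^m k_i^2\le m+p, \tag{3b}$$

$$\sum_{i\in I}k_i^2-n^2\le q(I)-1\qquad\text{for all }\emptyset\ne I\subseteq[m], \tag{3c}$$

$$\sum_{j\in I\setminus\{i\}}a_{ij}^2\le q(I)-1\qquad\text{for all } i\in I\subseteq[m], \tag{3d}$$

$$a_{ij}^2+a_{il}^2+a_{jl}^2\le q(\{i,j,l\})-1\qquad\text{for distinct } i,j,l\text{ with }k_i+k_j+k_l\le2n. \tag{3e}$$

The *rank vector* of $X$ is $(\operatorname{rank}X_1,\dots,\operatorname{rank}X_m)$.

**Theorem 1** *Fix $n,m\ge1$, $p\ge0$ and a pattern $J$.*

*(a) Suppose that an instance of (1) has pattern $J$ and attains its optimal value. Then every optimal solution that minimizes $\sum_{i\le m}\operatorname{rank}X_i$ has its rank vector in $\mathcal R(\rho)$. Under i)–iv), this set is $\mathcal R(r)$.*

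*(b) Let $r\in\{0,\dots,n\}^m$ and $k\in\mathcal R(r)$. Then some instance with pattern $J$ satisfies i)–iv) with these $r_i$ and has a unique optimal solution, whose rank vector is $k$.*

The proof rests on two lemmas. Given subspaces $S_i\subseteq\mathbb C^n$ of dimensions $k_i$, define

$$V_i=\{\Delta\in\mathbb H^n:\operatorname{range}\Delta\subseteq S_i\},\qquad W=\bigoplus_{i=1}^mV_i,$$

$$K_I=\Big\{\Delta\in W:\ \sum_i\Delta_i=0,\ \ \Delta_i=0\text{ for }i\notin I\Big\},\qquad K=K_{[m]}.$$

Here $W$ is the space of tuples $(\Delta_1,\dots,\Delta_m)$, and $\dim V_i=k_i^2$.

Let $\delta(I)\ge0$ be the largest of the following numbers: the left side of (3c) for $I$; the left sides of (3d) for $i\in I$; and the left sides of (3e) for triples in $I$ with $k_i+k_j+k_l\le2n$. Since $q$ is monotone, (3c)–(3e) are equivalent to

$$\delta(I)\le q(I)-1\quad\text{for all nonempty } I\subseteq[m].$$

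We use two standard facts about semialgebraic sets [14]. The dimension of a finite union is the largest dimension of its members. If the nonempty fibres of a semialgebraic map have dimension at most $h$, its domain has dimension at most $h$ plus that of its image, with equality if all these fibres have dimension $h$. "Generic" means outside a semialgebraic set of lower dimension.

**Lemma 1** *We have $\dim K_I\ge\delta(I)$ for all subspaces $S_i$, with equality for generic subspaces.*

*Proof of Lemma 1:* We may take $I=[m]$ and $k_1\ge\dots\ge k_m$. Write $\delta=\delta([m])$. Let $\mathcal G=\prod_i\operatorname{Gr}(k_i,n)$ be the product of complex Grassmannians, and let $g$ be its real dimension.

Let $e$ be the minimum of $\dim K$ over $\mathcal G$. The number $\dim\sum_iV_i$ is the rank of a linear map that depends polynomially on the orthogonal projectors onto the $S_i$. Hence $\dim K=e$ on an open dense semialgebraic set $\mathcal O\subseteq\mathcal G$. It suffices to prove $e=\delta$.

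*Step 1: $e\ge\delta$.* Rank–nullity gives $e\ge\sum_ik_i^2-n^2$.

For $i\ne j$, a Hermitian matrix $T_{ij}$ with range in $S_i\cap S_j$ gives an element of $K$ with $\Delta_i=T_{ij}$ and $\Delta_j=-T_{ij}$. These elements form a space of dimension at least $a_{ij}^2$. For fixed $i$, the spaces for different $j$ are independent, so $e\ge\sum_{j\ne i}a_{ij}^2$.

For a triple $i,j,l$, a dependence among the three spaces forces $T_{ij}=T_{jl}=-T_{il}$. This matrix has range in $S_i\cap S_j\cap S_l$, which is generically zero when $k_i+k_j+k_l\le2n$. For such triples, $e\ge a_{ij}^2+a_{il}^2+a_{jl}^2$.

*Step 2: an incidence count.* The orthogonal complement of $\sum_iV_i$ in $\mathbb H^n$ consists of the matrices $A$ whose Hermitian form vanishes on every $S_i$. On $\mathcal O$ it has dimension

$$h=n^2-\sum_ik_i^2+e.$$

If $h=0$ or $e=0$, then $e\le\delta$ and we are done. Assume that both are positive.

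The pairs $(A,S)$ with $S\in\mathcal O$ and $A\ne0$ in this complement form a semialgebraic set of dimension $g+h$. Partition it according to the integers

$$t=\operatorname{rank}A\ge1,\qquad x_i=\dim(S_i\cap\ker A),$$

and choose a piece $\mathcal P$ of dimension $g+h$. Put $u=n-t$ and $s_i=k_i-x_i$.

Fix $A$ of rank $t$, and let $U=\ker A$. The subspaces $S_i$ with $\dim(S_i\cap U)=x_i$ form a manifold of real codimension $2x_i(t-s_i)$ in $\operatorname{Gr}(k_i,n)$. This manifold is a fibre bundle over $\operatorname{Gr}(s_i,\mathbb C^n/U)$.

The image of $S_i$ in $\mathbb C^n/U$ must be totally isotropic for the nondegenerate form $\bar A$ induced by $A$. This forces $2s_i\le t$. It also imposes $s_i^2$ further real conditions, because $B\mapsto B^H\bar AB\in\mathbb H^{s_i}$ is a submersion at every $t\times s_i$ matrix $B$ of rank $s_i$.

Hermitian matrices of rank $t$ form a set of dimension $n^2-u^2$. Therefore

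$$g+h\le n^2-u^2+g-\sum_i\big(2x_i(t-s_i)+s_i^2\big).$$

Substituting for $h$ and using $k_i=x_i+s_i$, we obtain

$$e\le\sum_ix_i^2-u^2-2\sum_ix_i(t-2s_i). \tag{4}$$

On the other hand, take $(A,S)\in\mathcal P$ and apply rank–nullity to the subspaces $S_i\cap U$ of $U$. This gives $e\ge\sum_ix_i^2-u^2$. Since $t-2s_i\ge0$, comparison with (4) shows that equality holds, and that $s_i=t/2$ whenever $x_i>0$.

Some $x_i$ is positive because $e>0$. Thus $t=2\tau$ for an integer $\tau\ge1$, and

$$e=\sum_ix_i^2-u^2,\qquad x_i=(k_i-\tau)_+,\qquad u\ge x_1\ge x_2\ge\cdots. \tag{5}$$

The projection of $\mathcal P$ to $\mathcal G$ has dimension $g$, since its fibres have dimension at most $h$. It is contained in the projection of

$$\{(U,S):U\in\operatorname{Gr}(u,n),\ \dim(S_i\cap U)=x_i\text{ for all }i\},$$

a set of dimension $2ut+g-2\tau\sum_ix_i$. Consequently,

$$\sum_ix_i\le2u. \tag{6}$$

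*Step 3: $e\le\delta$.* By (5) and $n=u+2\tau$, we have $a_{ij}=(x_i+x_j-u)_+$. Set $x_i=0$ for $i>m$.

Suppose first that $x_2+x_3>u$. Then $x_3>0$. Put $\sigma=x_1+x_2+x_3$. By (6), $k_1+k_2+k_3=\sigma+3\tau\le2n$ and $\sum_{i\ge4}x_i^2\le(2u-\sigma)^2$. Hence

$$\delta\ge a_{12}^2+a_{13}^2+a_{23}^2=x_1^2+x_2^2+x_3^2-u^2+(2u-\sigma)^2\ge e.$$

Now suppose that $x_2+x_3\le u$. Put $c=u-x_1$, so that $a_{1i}=(x_i-c)_+$ and $\sum_{i\ge2}x_i\le u+c$. We claim that

$$\sum_{i\ge2}\big(x_i^2-a_{1i}^2\big)\le c(2u-c). \tag{7}$$

As $c(2u-c)=u^2-x_1^2$, the claim gives $e\le\sum_{i\ge2}a_{1i}^2\le\delta$.

Let $\nu$ be the number of indices $i\ge2$ with $x_i>c$, and let $y$ be the sum of these $x_i$. If $\nu=0$, the left side of (7) is at most $(u+c)\min\{c,u-c\}$. This is at most $c(2u-c)$, both when $2c\le u$ and when $2c\ge u$.

If $\nu\ge1$, each index with $x_i>c$ contributes $cx_i+c(x_i-c)$, and each other index contributes at most $cx_i$. The left side of (7) is thus at most $c(u+c)+c(y-\nu c)$. We have $y\le u-c$ if $\nu=1$, $y\le u$ if $\nu=2$, and $y\le u+c$ if $\nu\ge3$. In every case $y-\nu c\le u-2c$, which proves (7). ■

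The second lemma supplies rows that detect every element of $K$ while summing to zero on $K$. Let $\theta$ consist of a matrix $Y\in\mathbb H^n$ and matrices $E_{\ell i}\in\mathbb H^n$ for all $i\in J_\ell$ with $i\ne\ell$. Define

$$N_i=Y+\sum_{\ell\ne i:\ i\in J_\ell}E_{\ell i},\qquad E_{ii}=-N_i,\qquad \varphi_\ell(\Delta)=\sum_{i\in J_\ell}\operatorname{Tr}(E_{\ell i}\Delta_i).$$

Then $\sum_{\ell=0}^{m+p}\varphi_\ell(\Delta)=-\operatorname{Tr}(Y\sum_i\Delta_i)$, which vanishes on $K$.

**Lemma 2** *Suppose that $\dim K_I\le q(I)-1$ for every nonempty $I$. Then, for generic $\theta$, the only common zero of $\varphi_0,\dots,\varphi_{m+p}$ in $K$ is $0$.*

*Proof of Lemma 2:* Let $\Delta\in K$ be nonzero, with support $I=\{i:\Delta_i\ne0\}$. Let $L=\{\ell:J_\ell\cap I\ne\emptyset\}$, so that $I\subseteq L$ and $|L|=q(I)$.

Form a graph on $L$ by joining $\ell$ to $i$ whenever $i\in J_\ell\cap I$ and $i\ne\ell$. Let $L_1,\dots,L_c$ be its components. Each set $I_a=I\cap L_a$ is nonempty, and $J_\ell\cap I\subseteq I_a$ for $\ell\in L_a$.

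The matrices $G_a=\sum_{i\in I_a}\Delta_i$ sum to zero. Call $\Delta$ *irreducible* if they span a space of dimension $c-1$.

Suppose that the $\varphi_\ell$ have a nonzero common zero in $K$, and choose one, $\Delta$, of minimal support. It is irreducible. Otherwise there would be a relation $\sum_a\alpha_aG_a=0$ with $\alpha\ne0$ and $\alpha_1=0$. Multiplying $\Delta_i$ by $\alpha_a$ for $i\in I_a$ would then give a nonzero common zero in $K$ of smaller support.

For fixed irreducible $\Delta$, consider the linear map $\theta\mapsto(\varphi_\ell(\Delta))_{\ell\in L}$. Varying $E_{\ell i}$ along an edge of the graph produces the difference of the $\ell$th and $i$th unit vectors. These differences span the vectors that sum to zero on each component, a space of dimension $q(I)-c$. The component sums themselves are $(-\operatorname{Tr}(YG_a))_a$, and they range over a space of dimension $c-1$. The map therefore has rank $q(I)-1$.

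The irreducible $\Delta$ of unit norm and support $I$ form a semialgebraic set of dimension at most $\dim K_I-1\le q(I)-2$. Each of them is a common zero only for $\theta$ in a subspace of codimension $q(I)-1$. So the set of $\theta$ admitting such a zero has positive codimension. Taking the union over $I$ completes the proof. ■

*Proof of Theorem 1:* (a) Let $X$ be as stated, and put $S_i=\operatorname{range}X_i$. Call $\Delta=(\Delta_1,\dots,\Delta_{m+1})$ *reducing* if

- $\Delta_i\in V_i$ for $i\le m$, and at least one of these blocks has a negative eigenvalue;
- $\Delta_{m+1}\succeq0$;
- $f_\ell(\Delta)\le0$ for all $\ell=0,\dots,m+p$.

No reducing direction exists. Indeed, take the largest $\varepsilon>0$ for which all blocks of $X+\varepsilon\Delta$ are positive semidefinite. This point is optimal, none of its first $m$ ranks is larger, and one is smaller.

For (3a), assume $k_i\ge1$. Let $T\in V_i$ be positive semidefinite with unit trace. The direction with $\Delta_i=-T$, $\Delta_{m+1}=T$ and all other blocks zero has $f_\ell(\Delta)=\operatorname{Tr}(D_{\ell i}T)$. Hence $\max_\ell\operatorname{Tr}(D_{\ell i}T)>0$ for every such $T$. By compactness and the minimax theorem, some $\lambda\ge0$ makes $\sum_\ell\lambda_\ell D_{\ell i}$ positive definite on $S_i$. Thus $k_i\le\rho_i$.

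From now on, extend elements of $W$ by $\Delta_{m+1}=0$. If (3b) fails, some nonzero $\Delta\in W$ has $f_\ell(\Delta)=0$ for all $\ell\ge1$. Both $X\pm\varepsilon\Delta$ are feasible for small $\varepsilon$, so $f_0(\Delta)=0$. One of $\pm\Delta$ is then reducing, a contradiction.

Finally, $f_\ell$ vanishes on $K_I$ whenever $J_\ell\cap I=\emptyset$. If $\dim K_I\ge q(I)$, some nonzero $\Delta\in K_I$ is annihilated by all rows except possibly one. Choose its sign so that this row is nonpositive. The blocks of $\Delta$ sum to zero, so one has a negative eigenvalue, and $\Delta$ is reducing. We conclude from Lemma 1 that $\delta(I)\le\dim K_I\le q(I)-1$.

(b) By Lemma 1, choose the $S_i$ so that $\dim K_I=\delta(I)\le q(I)-1$ for all nonempty $I$. By Lemma 2, choose $\theta$, with all its matrices positive definite, so that the $\varphi_\ell$ have no nonzero common zero in $K$. Then $N_i\succ0$.

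Let $\Pi_i\in\mathbb H^n$ have eigenvalue $1$ on $N_i^{1/2}S_i$, eigenvalue $1/2$ on an orthogonal subspace of dimension $r_i-k_i$, and eigenvalue $0$ on the rest. Set

$$P_i=N_i^{1/2}\Pi_iN_i^{1/2},\qquad Z_i=N_i-P_i.$$

Then $P_i\succeq0$ has rank $r_i$, and $Z_i\succeq0$ has kernel $S_i$.

Let $B_1,\dots,B_{m+p}\in\mathbb H^n$ be matrices to be chosen, and put $B_0=Y-\sum_{\ell\ge1}B_\ell$. Define $M_{\ell,m+1}=B_\ell$ and, for $i\in[m]$,

$$M_{\ell i}=\begin{cases}B_\ell,& i\notin J_\ell,\\ B_\ell+E_{\ell i},& i\in J_\ell,\ i\ne\ell,\\ B_i-P_i,& i=\ell.\end{cases}$$

These data have pattern $J$. They satisfy i)–iv), because $D_{\ell i}\preceq0$ for $\ell\ne i$ and $D_{ii}=P_i$. Since $Z_i$ vanishes on $S_i$,

$$f_\ell(\Delta)=\varphi_\ell(\Delta)+\operatorname{Tr}\Big(B_\ell\sum_i\Delta_i\Big)\qquad\text{for }\Delta\in W.$$

We now choose the $B_\ell$ so that $f_1,\dots,f_{m+p}$ have no nonzero common zero in $W$. On $K$ we have $\varphi_0=-\sum_{\ell\ge1}\varphi_\ell$, so $\varphi_1,\dots,\varphi_{m+p}$ span the dual of $K$. Select $\dim K$ of them that form a basis of this dual, and set $B_\ell=0$ for the selected rows.

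Their common kernel $W'$ is a complement of $K$ in $W$, so $\Delta\mapsto\sum_i\Delta_i$ is injective on $W'$. Each remaining $f_\ell$ can therefore be made any prescribed functional on $W'$ by the choice of $B_\ell$. There are $m+p-\dim K$ remaining rows, and this is at least $\dim W'$ by (3b). The required choice is thus possible.

Let $X_i^\star$ be the orthogonal projector onto $S_i$, let $X^\star_{m+1}=0$, and put $\beta_\ell=f_\ell(X^\star)$. We have $\sum_\ell M_{\ell i}=Z_i$ and $\sum_\ell M_{\ell,m+1}=Y$. It follows that

$$f_0(X)-f_0(X^\star)=\sum_{i=1}^m\operatorname{Tr}(Z_iX_i)+\operatorname{Tr}(YX_{m+1})+\sum_{\ell\ge1}\big(\beta_\ell-f_\ell(X)\big). \tag{8}$$

Every term on the right is nonnegative for feasible $X$, so $X^\star$ is optimal. For any optimal $X$, every term is zero. Then $X_{m+1}=0$, $X-X^\star\in W$, and $f_\ell(X-X^\star)=0$ for all $\ell\ge1$. Hence $X=X^\star$. ■

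By part (b), no further rank guarantee can be derived from $n,m,p,r$ and $J$ alone. For the trivial pattern, (3c)–(3e) follow from (3b), and the theorem says that the bounds of [3] and [5] are jointly exact. For the sparse patterns of beamforming, the new inequalities can cut this region down. The simplest case has a short description.

**Corollary 1** *Let $n\ge2$, let $J_i=\{i\}$ for $i\in[m]$, and let all other $J_\ell$ be empty. Let $k$ have positive integer entries, sorted as $k_{(1)}\ge k_{(2)}\ge\cdots$. Then $k\in\mathcal R(r)$ if and only if*

$$k_i\le r_i\ \ \forall i,\qquad\sum_{i=1}^m(k_i^2-1)\le\min\{p,\,n^2-1\},\qquad k_{(1)}+k_{(2)}\le n+1,\qquad k_{(3)}\le\frac n2, \tag{9}$$

*where conditions involving absent entries are omitted.*

*Proof of Corollary 1:* Here $q(I)=|I|$. The second condition is equivalent to (3b) and (3c). Condition (3d) holds exactly when all $a_{ij}\le1$, which is the third condition. Given this, (3e) fails exactly when three entries equal $(n+1)/2$; in that case $n\ge3$, so their sum is at most $2n$. Given the third condition, this happens exactly when $k_{(3)}>n/2$. ■

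**Remark 1** The theorem of [5] is recovered without its duality assumption. The direction used for (3a) strictly lowers $\sum_{i\le m}\operatorname{Tr}X_i$. So every optimal solution of the second SDP in [5] has $\operatorname{rank}X_i\le\rho_i$.

That assumption can fail on simple data. Take $m=1$, $p=0$, $C_1=C_2=C=\operatorname{diag}(1,2)$, $A_{11}=vv^H$ with $v=(1,1)^T$, $A_{12}=0$ and $b_1=1$. The unique optimum has $X_1=xx^H$ with $x$ parallel to $C^{-1}v$. The KKT conditions of the second SDP require $(\mathbf I+\zeta C-\lambda vv^H)x=0$. This would make $x$ parallel to $v$, which it is not.

**Remark 2** Under i)–iv), a solution with rank vector in $\mathcal R(r)$ is obtained from any optimal solution in at most $mn$ reducing steps, with no second SDP. If $k_i>r_i$, use $T=xx^H$ with a unit vector $x\in S_i\cap\ker D_{ii}$. If (3b) fails, solve a linear system. Otherwise, use linear programming to seek a nonzero point of the polyhedral cone $\{\Delta\in K:f_\ell(\Delta)\le0\ \forall\ell\}$. If there is none, the proof of (a) gives (3c)–(3e).

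## 3. APPLICATIONS

We apply Theorem 1 to two designs from [5], now allowing each user's channel covariance $H_i\succeq0$ to have any rank. The base station has $n\ge2$ antennas. It uses covariance $W_i$ for user $i$ and covariance $\Phi$ for an auxiliary signal. Write $R=\sum_iW_i+\Phi$.

### 3.1. Simultaneous Wireless Information and Power Transfer

With $m$ information receivers and $p$ energy receivers, the power minimization problem [5, 15] is

$$
\begin{aligned}
\min_{W_1,\dots,W_m,\Phi\succeq0}\quad&\operatorname{Tr}R\\
\text{s.t.}\quad&\gamma_i^{-1}\operatorname{Tr}(H_iW_i)\ge\sum_{j\ne i}\operatorname{Tr}(H_iW_j)+\vartheta\operatorname{Tr}(H_i\Phi)+\sigma_i^2,\quad i\in[m],\\
&g_l^HRg_l\ge\eta_l,\quad l\in[p].
\end{aligned}\tag{10}
$$

Here $\gamma_i,\sigma_i^2,\eta_l>0$. We set $\vartheta=0$ if the users cancel the energy signal, and $\vartheta=1$ otherwise. The next result shows that the region remains exact within this physical model.

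**Corollary 2** *Fix $n\ge2$, $m$, $p$, $r$ and $\vartheta\in\{0,1\}$. Every feasible instance of (10) with $\operatorname{rank}H_i\le r_i$ has an optimal solution whose ranks $k_i=\operatorname{rank}W_i$ are positive and satisfy (9). Conversely, every positive integer vector satisfying (9) is the rank vector of the unique optimal solution of such an instance, for suitable channels, noise powers and targets.*

*Proof of Corollary 2:* The optimum is attained because the objective has compact sublevel sets, and $\sigma_i^2>0$ forces $W_i\ne0$. Conditions i)–iv) hold with $D_{ii}=(\gamma_i^{-1}+\vartheta)H_i$, and the instance has the pattern of Corollary 1. Theorem 1(a) gives the first claim.

For the converse, note that (9) implies $k_i\le n$. Lemmas 1 and 2 give subspaces $S_i$ and a matrix $Y\succ0$ for which the spaces

$$V_i^0=\{\Delta\in V_i:\operatorname{Tr}(Y\Delta)=0\}$$

are linearly independent. Replacing $S_i$ by $Y^{1/2}S_i$, we may assume $Y=\mathbf I$. Let $H_i$ be the orthogonal projector onto $S_i$.

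The subspace $\sum_iV_i^0$ of $\mathbb H^n$ has dimension $\sum_i(k_i^2-1)\le p$. Since the matrices $gg^H$ span $\mathbb H^n$, we can choose $g_1,\dots,g_p$ so that the functionals $\Delta\mapsto g_l^H\Delta g_l$ have no nonzero common zero in this subspace. After a small perturbation, also $g_l^HH_1g_l>0$ for all $l$.

Take $\gamma_i=\gamma$ for a small $\gamma>0$. Choose $\sigma_i^2$ and $\eta_l$ to make all constraints active at $W_i=H_i$, $\Phi=0$. These numbers are positive for small $\gamma$. Put

$$\lambda=\frac{\gamma}{1+\gamma},\qquad C=\mathbf I-\lambda\sum_jH_j+\sum_lg_lg_l^H\succ0,$$

and temporarily use the objective $\operatorname{Tr}(CR)$.

Give the user constraints multiplier $\lambda$ and the energy constraints multiplier $1$. In the Lagrangian, $W_i$ has coefficient $\mathbf I-H_i$, and $\Phi$ has coefficient $\mathbf I-(1-\vartheta)\lambda\sum_jH_j\succ0$. As in (8), the chosen point is optimal. Moreover, every optimal solution has $\Phi=0$ and $W_i=H_i+\Delta_i$, where $\Delta_i\in V_i$ and

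$$\operatorname{Tr}\Delta_i=\gamma\sum_{j\ne i}\operatorname{Tr}(H_i\Delta_j),\qquad g_l^H\Big(\sum_j\Delta_j\Big)g_l=0.$$

At $\gamma=0$ this linear system has only the zero solution. The same therefore holds for small $\gamma$, which proves uniqueness.

Finally, apply $X\mapsto C^{1/2}XC^{1/2}$ to all variables, and replace $H_i$ by $C^{-1/2}H_iC^{-1/2}$ and $g_l$ by $C^{-1/2}g_l$. This restores the objective $\operatorname{Tr}R$ and preserves all ranks. ■

For example, let $r_i=n$ and $p\ge n^2-1$. The worst-case number of information beams needed, $\sum_ik_i$, is then exactly

$$n+1\quad\text{for }m=2,\qquad\qquad\lfloor3n/2\rfloor+1\quad\text{for }m=3.$$

The upper bounds follow from (9). They are attained by $(n,1)$ and by $(\lfloor n/2\rfloor+1,\lceil n/2\rceil,\lfloor n/2\rfloor)$, respectively. In comparison, [5] gives $2n$ and $3n$. The count of [3] gives about $\sqrt2\,n$ and $\sqrt3\,n$, even after one uses the fact that $R$ has only $n^2$ real coordinates.

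### 3.2. Physical-Layer Security

Now let $\Phi$ be artificial noise, so that $\vartheta=1$. Suppose there are $L$ eavesdroppers with channel covariances $G_l\succeq0$. Replace the energy constraints in (10) by

$$\eta_{li}^{-1}\operatorname{Tr}(G_lW_i)\le\operatorname{Tr}\big(G_l(R-W_i)\big)+\bar\sigma_l^2,\qquad l\in[L],\ i\in[m],$$

where $\eta_{li}>0$. Any finite number of further linear constraints on $R$ may be added.

Conditions i)–iv) hold with $r_i=\operatorname{rank}H_i$. The row indexed by $(l,i)$ singles out only block $i$, so $q(I)=(L+1)|I|$. By Theorem 1(a), every feasible instance has an optimal solution with $k_i\le\operatorname{rank}H_i$ and

$$k_i+k_j\le n+\big\lfloor\sqrt{2L+1}\big\rfloor\quad(i\ne j),\qquad\sum_{i\in I}(k_i^2-L-1)\le n^2-1\quad(I\subseteq[m]).$$

These bounds do not depend on the constraints added on $R$, and the pairwise bound does not depend on the number of users. We do not claim that they are exact within this particular model.

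## 4. CONCLUSIONS

We determined the exact worst-case rank region of the complex separable SDPs introduced by Li and Ma, for all dimensions, individual bounds and constraint patterns. The upper bounds require only attainment of the optimum, and every vector in the region is forced by some instance. The same region is exact for SWIPT with channel covariance information. When all $r_i=1$, the gain over [5] lies only in the weaker hypotheses; the joint inequalities matter when higher ranks are allowed. The rank of the auxiliary block is not addressed.

## 5. REFERENCES

[1] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Process. Mag.*, vol. 27, no. 3, pp. 20–34, 2010.

[2] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, no. 2, pp. 339–358, 1998.

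[3] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 664–678, 2010.

[4] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," arXiv:2604.02968, 2026.

[5] Q. Li and W.-K. Ma, "A new low-rank solution result for a semidefinite program problem subclass with applications to transmit beamforming optimization," in *Proc. IEEE ICASSP*, 2016.

[6] L. Liu, R. Zhang, and K.-C. Chua, "Secrecy wireless information and power transfer with MISO beamforming," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[7] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communications and MIMO radar," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[8] K. M. Attiah and W. Yu, "How many simultaneous beamformers are needed for integrated sensing and communications?" arXiv:2507.14982, 2025.

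[9] G. M. D'Ariano, P. Lo Presti, and P. Perinotti, "Classical randomness in quantum measurements," *J. Phys. A*, vol. 38, 2005.

[10] E. Haapasalo and J.-P. Pellonpää, "Effective methods for constructing extreme quantum observables," arXiv:1809.09935, 2018.

[11] E. Carlini, M. V. Catalisano, and A. V. Geramita, "Subspace arrangements, configurations of linear spaces and the quadrics containing them," arXiv:0909.3802, 2009.

[12] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, vol. 65, pp. 46–64, 1992.

[13] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977, pp. 45–86.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] J. Xu, L. Liu, and R. Zhang, "Multiuser MISO beamforming for simultaneous wireless information and power transfer," *IEEE Trans. Signal Process.*, vol. 62, no. 18, pp. 4798–4810, 2014.
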